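# Regularized Interruption for Misspecified Inventory Problems (RIMIP)

Claude

*Autonomous unpublished manuscript*

## Abstract

Inventories, batteries and swing contracts are driven by high-dimensional prices and demands, so their values are usually approximated with features. We ask whether features that approximate only the *optimal* values suffice for efficient learning, and how much their error must be amplified. We settle both questions for a single stock with concave rewards and an arbitrary exogenous process. Our algorithm, RIMIP, trains black-box learners for each stock level and combines them through a regularized interruption rule. With capacity $n$, total supply $N$, $d$ features, $K$ episodes and misspecification error $\mathcal E$, it runs in polynomial time and loses $O(\sqrt N\,\mathcal E)+\tilde O(\sqrt{Nnd/K})$ per episode. We prove that both terms are optimal, the second up to logarithms. No Bellman completeness, mixing or Markov property is assumed.

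## 1 Introduction

Many control problems concern a single stock. A retailer orders and sells goods, a battery charges and discharges, and the holder of a swing contract spends a limited number of exercise rights. The stock is one number, but a good decision depends on prices, demand, weather and forecasts. These inputs are *exogenous*: the agent observes them and cannot influence them. The usual approach regresses the value of each stock level on features of the inputs (Meinshausen and Hambly, 2004; Boogert and de Jong, 2008).

**Why are inventory problems misspecified?** An expert can hope to design features that approximate the optimal values. It is much harder to design features whose span is closed under Bellman updates. Closure permits efficient Reinforcement Learning (RL) (arXiv:2612.08768). Without it, general RL is intractable even when the optimal values are represented exactly (Weisz et al., 2021; Kane et al., 2022).

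This leaves two questions. Can an inventory be controlled near-optimally, in polynomial time, when only its optimal values are approximable? If so, what is the best *approximation factor*, the ratio of the policy's loss to the error of the features? Optimal factors are known for value estimation (Amortila et al., 2023). We know of no published answer to either question for inventory control.

**What is known?** Classical sample bounds cover independent demands (Levi et al., 2007) or a single period with features (Ban and Rudin, 2019). Concave approximate dynamic programming converges when the inputs are tabulated (Nascimento and Powell, 2009). Recent regret bounds for exogenous dynamics grow with the number of exogenous states (Liang et al., 2026; Maran et al., 2026).

Regression methods for control have convergence guarantees at a fixed horizon $T$ (Belomestny et al., 2010). The dependence on $T$ has been studied mainly for one unit without replenishment, which is optimal stopping. Even there, the classical bounds amplify the error polynomially (Tsitsiklis and Van Roy, 1999) or exponentially (see Belomestny et al., 2020, Eq. (1)). Direct policy search needs few samples (Goel et al., 2017), but its optimization problem is NP-hard (Guan and Mišić, 2022).

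**How can we limit the amplification?** Consider selling one unit on one of two equally likely price paths. The high path is $1-t\epsilon$, where $(T+2)\epsilon\le1$. The low path is $3\epsilon$ below it, except at date $T$, where it is $2\epsilon$ below. Suppose the features reveal only the date. They then approximate the value of waiting to within $1.5\epsilon$.

By backward induction, fitted value iteration with unlimited data estimates that value as $1-(t+2)\epsilon$. On the low path, waiting always looks better by $\epsilon$. The greedy policy waits until the end and loses $(T-2)\epsilon/2$ on average.

A mistaken decision to wait can be repeated at every date, whereas a unit can be sold only once. Close decisions should therefore be resolved by selling. In this example, our algorithm reduces the loss to $O(\epsilon\sqrt T)$ given enough data.

**Proposed Algorithm:** We borrow the use of black-box learners and an interruption margin from IHOMP (Mankowitz et al., 2016). That method repairs a misspecified problem by partitioning the state space and training a black-box learner on each class, with exit rewards supplied by the other classes. It also interrupts options using a margin $\rho$ (Sutton et al., 1999; Mankowitz et al., 2014).

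RIMIP partitions by stock level and treats keeping a unit as an option. We make two changes to the interruption rule. The margin favors interruption, and every interruption adds a bonus to the exit reward.

**Why this partition?** The Bellman update sorts the marginal values of the stock levels together with the current prices. Sorting can move an error from one level to another, but it never duplicates it. Errors can therefore be summed over the classes without compounding.

**Automatically learning the margin:** The best margin depends on the unknown misspecification error. We remove this dependence by switching among several margins.

**Contributions:** **(1)** We introduce RIMIP, which reduces inventory control to online prediction. **(2)** Theorem 1 bounds its loss using only the approximability of the optimal marginal values. **(3)** Theorem 2 obtains nearly the same bound without knowing the misspecification error. **(4)** Theorem 3 gives matching lower bounds. Complete proofs are in the supplementary material.

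## 2 Background

An episode has dates $t=1,\dots,T$ and a filtration $(\mathcal F_t)$ that the agent's actions do not affect. At date $t$ the agent observes an $\mathcal F_t$-measurable input $s_t$. It contains the date, any covariates, and

- a number $b_t\in\{0,\dots,n\}$ of arriving units;
- prices $1\ge z_{t,1}\ge z_{t,2}\ge\dots\ge0$ for the first, second and later units sold;
- marginal holding costs $0\le h_{t,1}\le\dots\le h_{t,n}\le1$.

The stock starts at $x_0=0$. With $\ell=x_{t-1}+b_t$ units on hand, the agent keeps $x_t\in\{0,\dots,\min(n,\ell)\}$ and sells the rest. Its reward is

$$r_t(x_{t-1},x_t)=\sum_{i\le \ell-x_t}z_{t,i}-\sum_{j\le x_t}h_{t,j}.$$

The *supply* is a known number $N\ge1$ with $\mathbb E\sum_tb_t\le N$. One can always take $N=nT$. Section 7 shows how purchases, demands and rate limits fit this model.

The optimal values satisfy $C_T\equiv0$ and

$$V_t(x)=\max_y\{r_t(x,y)+C_t(y)\},\qquad C_t(y)=\mathbb E[V_{t+1}(y)\mid\mathcal F_t].$$

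The *marginal values* are $c_{t,j}=C_t(j)-C_t(j-1)$ and $v_{t,j}=V_t(j)-V_t(j-1)$ for $j=1,\dots,n$. Thus $c_t=\mathbb E[v_{t+1}\mid\mathcal F_t]$.

The next lemma is a standard consequence of concavity. Recursions of this kind go back at least to Derman et al. (1972). We write $a_+=\max(a,0)$, and rank 1 means largest.

**Lemma 1.** *The vectors $c_t$ and $v_t$ are nonincreasing and lie in $[0,1]^n$. The vector $v_t$ consists of the entries of ranks $b_t+1,\dots,b_t+n$ in the list*

$$\big((c_{t,j}-h_{t,j})_+\big)_{j\le n},\quad (z_{t,i})_{i\le n+b_t}.\tag{1}$$

The agent plays $K\ge1$ independent episodes with the same unknown law. Its **loss** is $\mathbb EV_1(0)$ minus its expected total reward, averaged over the episodes.

Define the gap $\Delta_t=V_t(x_{t-1})-r_t(x_{t-1},x_t)-C_t(x_t)\ge0$. Since $\mathbb EC_t(x_t)=\mathbb EV_{t+1}(x_t)$, the loss in one episode equals $\mathbb E\sum_t\Delta_t$.

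## 3 Learning Marginal Values

We use $2n$ classes, one for each stock level $j\geq1$ and each parity of the date. Every class is left after one step. Its local problem is to predict an exit reward, which is assembled at the next date from the predictions of the other classes. Splitting by parity ensures that each learner receives its target before it predicts again.

Each class has its own black-box learner. In round $i$ the learner sees an input $s_i$, predicts $p_i\in[0,1]$ and receives a target $u_i\in[0,1]$. Define

$$\omega(p)=\frac4{4-p^2},\qquad a=\frac{\omega(p)(p-u)}{24},\qquad \lambda(p,u,g)=2a(p-g)-a^2(p-g)^2.\tag{2}$$

The learner has *regret $R$* against a class $\mathcal G$ of real functions if $\sum_i\lambda(p_i,u_i,g(s_i))\le R$ for every $g\in\mathcal G$ and every sequence of at most $KT$ rounds. We take $R\ge1$. Standard online methods provide this guarantee.

**Lemma 2.** *(a) Let $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$, and let $\mathcal G=\{w^\top\phi:\|w\|\le W\}$. A learner using $O(d^2)$ arithmetic operations per round has regret $1+d\ln(1+W^2KT)$.*

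*(b) For a finite class of at least two $[0,1]$-valued functions, there is a learner with regret $4\ln|\mathcal G|$.*

## 4 Regularized Interruption for Misspecified Inventory Problems (RIMIP)

**Algorithm 1: RIMIP**

**Require:** a margin $\rho>0$ and learners $L_{j,0},L_{j,1}$ for $j=1,\dots,n$. The learners persist across episodes.

At each date $t$ of each episode:

1. Observe $s_t$, which contains $b,z,h$. Set $\ell=x_{t-1}+b$.
2. **Prediction:** let $p_j$ be the prediction of $L_{j,\,t\bmod2}$ on $s_t$. If $t=T$, set $p=0$ without calling the learners.
3. Let $q$ be $p$ sorted in nonincreasing order. Set $\bar q_j=(q_j-h_j)_+$.
4. **Interruption:** keep unit $j\le\min(n,\ell)$ if $\bar q_j>z_{\ell+1-j}+\rho$, and otherwise interrupt it. Let $x_t$ be the number kept, and sell all other units.
5. **Stitching:** form the list $(\bar q_j)_{j\le n},(z_i)_{i\le n+b}$.
6. For each interrupted unit $j$, replace the two entries $\bar q_j$ and $z_{\ell+1-j}$ by
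$$\min(1,\,z_{\ell+1-j}+2\rho)\quad\text{and}\quad\min(\bar q_j,\,z_{\ell+1-j}).$$
7. Let $u$ consist of the entries of ranks $b+1,\dots,b+n$.
8. **Update:** if $t>1$, give the target $u_j$ to $L_{j,\,(t-1)\bmod2}$ for every $j$.

Line 4 compares each unit with the price it would fetch if all units above it were also sold. As $j$ grows, $\bar q_j$ falls and $z_{\ell+1-j}$ rises. The kept units are therefore exactly $1,\dots,x_t$.

Lines 5 and 7 apply the recursion of Lemma 1 to the predictions. Line 6 adds the bonus. If a unit is sold by a large mistake, its value was underestimated, and the bonus moves the target toward the truth.

To obtain a single policy from $K$ recorded episodes, run the algorithm on them and return its state at the start of a uniformly chosen episode. Running Algorithm 1 from that state has expected loss equal to the loss defined in Section 2.

## 5 Analysis of RIMIP

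The quality of the policy depends on how well the class can represent the optimal marginal values.

**Definition 1.** *The **misspecification error** $\mathcal E\ge0$ is given by*

$$\mathcal E^2=\inf_{g_1,\dots,g_n\in\mathcal G}\ \mathbb E\sum_{t<T}\sum_{j\le n}\big(g_j(s_t)-c_{t,j}\big)^2.$$

This is an ordinary least-squares error under the law of the inputs. It involves no worst-case state and no Bellman update of an approximate value function.

**Theorem 1.** *If each learner has regret $R$, then for every $\rho>0$ RIMIP satisfies*

$$\mathrm{Loss}\le5N\rho+\frac1\rho\Big(2.1\,\mathcal E^2+\frac{24\,nR}K\Big).\tag{3}$$

*For the minimizing margin,*

$$\mathrm{Loss}\le6.5\sqrt N\,\mathcal E+22\sqrt{NnR/K}.\tag{4}$$

*With linear features, $R=1+d\ln(1+W^2KT)$, and each date takes $O(nd^2+n\log n)$ arithmetic operations.*

The proof has three parts. The difficulty is that the learners are trained on one another's predictions, which need not be close to any function in $\mathcal G$.

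First, we choose a divergence between true and predicted marginal values that neither sorting nor holding costs can increase (Lemma 3). Second, we show that stitching *reduces* this divergence by $\rho$ times the gap of the decision, at a cost of $5\rho^2$ per unit sold (Lemma 4). Third, we show that the divergence can grow back only through misspecification or learner regret (Lemma 5). Summing over the dates proves the theorem.

The first term in (4) is the approximation error. Its factor depends on how many units pass through the inventory, however many decisions are made about them. The second term is the estimation error.

The bound does not deteriorate when the stock is discretized more finely. After division by $n$, it depends on $n$ only through the turnover $N/n$ and the squared error per level $\mathcal E^2/n$.

Theorem 1 also covers a single trajectory. Take $K=1$ and $N=nT$, and write $\mathcal E^2=nT\epsilon^2$. The loss per date and per unit of capacity is then at most $6.5\epsilon+22\sqrt{R/T}$, without resets or stationarity.

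The closest published guarantee is that of Tsitsiklis and Van Roy (1999), with a finite-time analysis by Bhandari et al. (2018) and a refinement by Van Roy (2010). It also relies on a nonexpansive Bellman update, but it treats one unit without replenishment. For discount $\gamma$ and stationary root-mean-square error $\epsilon$, the 1999 loss bound is $2\epsilon/\big((1-\gamma)\sqrt{1-\gamma^2}\big)$. With prices and features discounted, our $\mathcal E$ is at most $\epsilon/\sqrt{1-\gamma^2}+\sqrt T\gamma^T$. So even in that special case, the first term of (4) is smaller by a factor of order $1/(1-\gamma)$.

## 6 Learning the Margin via Switching

The best margin in (3) depends on $\mathcal E$. Because the inputs are exogenous, we can simulate several copies of RIMIP on the same inputs, each with its own virtual stock.

We use $J=2+\lceil\log_2(NK)\rceil$ copies, with margins $1,\frac12,\dots,2^{1-J}$. The agent imitates one copy and occasionally switches to another. It chooses by exponential weights with lazy resampling, as in Blum and Burch (2000). A switch costs at most $n$, because the two stocks differ by at most $n$ units. Supplement C gives the procedure.

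**Theorem 2.** *Without knowing $\mathcal E$, and with $O(J)$ times the computation, the combined algorithm satisfies*

$$\mathrm{Loss}\le7\sqrt N\,\mathcal E+24\sqrt{NnR/K}+11\sqrt{Nn\ln J/K}.$$

## 7 Examples and Lower Bounds

We describe three applications and then show that (4) is tight. We report no numerical experiments.

**Lost-sales inventory:** Split each period into an ordering date and a demand date. At the ordering date, the largest permitted order $b_t$ arrives. The first $b_t$ prices equal the unit cost, so declining a unit refunds it. At the demand date, the first $D_t$ prices equal the retail price, where $D_t$ is the demand. All other prices are zero, which allows free disposal. Reward and profit differ by a term that does not depend on the policy. Demands, costs and covariates may be arbitrarily dependent over time.

**Storage:** Let $b_t$ be the charging limit. The first $b_t$ prices equal the buying price. The next ones, up to the discharging limit, equal the selling price, which is assumed to be no larger.

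**Swing contracts and seat allocation:** All $n$ units arrive at the first date, so $N=n$. The loss per unit is at most $6.5\,\mathcal E/\sqrt n+22\sqrt{R/K}$.

**Lower bounds:** The following bounds allow unlimited computation and full access to the inputs.

**Theorem 3.** *Let $N$ be a multiple of $n$, let $T=2N/n$, and fix $K$ and any algorithm.*

*(a) For every $E\in(0,\sqrt N/4]$, there is a problem with one feature, $W=1$ and $\mathcal E\le E$ on which the loss is at least $\sqrt N E/4$.*

*(b) For every $d\ge2$, there is a problem with $d$ features, $W=\sqrt d$ and $\mathcal E=0$ on which the loss is at least $\frac1{32}\min\{N,\sqrt{Nnd/K}\}$.*

The hard problems consist of unrelated one-step decisions. In the worst case, then, a stock that links all the dates is as easy to learn as separate decisions, up to logarithms.

## 8 Discussion

Approximability of the optimal marginal values suffices to control a concave inventory in polynomial time. The optimal approximation factor is $\Theta(\sqrt N)$, and the optimal estimation error is $\sqrt{Nnd/K}$ up to logarithms. Both are attained by combining local learners with a regularized interruption rule.

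The result has limits. It concerns one stock with free disposal and nonnegative holding costs, and demand must be observed even when it is not met. The returned policy keeps updating its learners, so it depends on the history. Backlogging, lead times, fixed ordering costs and coupled stocks are not covered.

## Supplementary Material

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use backward induction, starting from $c_T=0$. Suppose $c_t$ is nonincreasing and lies in $[0,1]^n$. Dropping the date,

$$r(x,y)+C(y)=C(0)+\sum_{j\le y}(c_j-h_j)+\sum_{i\le x+b-y}z_i.\tag{5}$$

Both sequences are nonincreasing. Hence $V(x)-C(0)$ is the sum of the $x+b$ largest entries among $(c_j-h_j)_{j\le n}$ and $(z_i)_{i\le n+b}$. So $v_j$ is the entry of rank $j+b$.

This list contains $n+b$ nonnegative prices. Its $n+b$ largest values therefore lie in $[0,1]$, and they do not change when negative entries are replaced by zero. Finally, $c_{t-1}=\mathbb E[v_t\mid\mathcal F_{t-1}]$ inherits the range and the ordering. ∎

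**Proof of Lemma 2.** (a) This is a variant of the online Newton method (Hazan et al., 2007), analyzed through the ridge regression identity of Zhdanov and Kalnishkan (2010). Write $\phi_i=\phi(s_i)$, let $a_i$ be as in (2), and set

$$f_i(w)=\big(1+a_i(w^\top\phi_i-p_i)\big)^2=1-\lambda(p_i,u_i,w^\top\phi_i).$$

Let $F_i(w)=\|w\|^2/W^2+\sum_{k\le i}f_k(w)$ and $A_i=I/W^2+\sum_{k\le i}a_k^2\phi_k\phi_k^\top$. The learner takes $w_i=\arg\min F_{i-1}$ and predicts $w_i^\top\phi_i$ clipped to $[0,1]$. Rank-one updates cost $O(d^2)$.

If $w_i^\top\phi_i>1$, then $p_i=1$ and $a_i\ge0$. If $w_i^\top\phi_i<0$, then $p_i=0$ and $a_i\le0$. Otherwise $p_i=w_i^\top\phi_i$. In every case $f_i(w_i)\ge1$.

Put $\tau_i=a_i^2\phi_i^\top A_{i-1}^{-1}\phi_i$. Since $F_{i-1}(w)=\min F_{i-1}+(w-w_i)^\top A_{i-1}(w-w_i)$, minimizing $F_{i-1}+f_i$ gives

$$\min F_i-\min F_{i-1}=\frac{f_i(w_i)}{1+\tau_i}\ge\frac1{1+\tau_i}\ge1-\ln(1+\tau_i).$$

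Also $1+\tau_i=\det A_i/\det A_{i-1}$. Summing over $m\le KT$ rounds, for $\|w\|\le W$,

$$\sum_{i\le m}(1-f_i(w))\le1+\ln\det(W^2A_m)\le1+d\ln(1+W^2KT).$$

(b) We use the Prod update (Cesa-Bianchi et al., 2007). Start with uniform weights $\pi$ and predict $p_i=\sum_g\pi(g)g(s_i)$. Then multiply $\pi(g)$ by $1+a_i(p_i-g(s_i))/2$. The weights stay positive and still sum to one. Hence, for each $g$, the logarithms of its multipliers sum to at most $\ln|\mathcal G|$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, each logarithm is at least $\lambda(p_i,u_i,g(s_i))/4$. ∎

### B Proof of Theorem 1

For $c,p\in[0,1]$, define

$$\Psi(c,p)=\int_c^p(s-c)\,\omega(s)\,ds.$$

For vectors, $\Psi$ is summed over coordinates. On $[0,1]$ the weight $\omega$ is increasing and lies in $[1,\frac43]$.

The function $\Psi$ is a rescaled binary relative entropy. Ayoub et al. (2024) also use logarithmic loss for bootstrapped regression. Worst-case analysis of temporal differences along a trajectory goes back to Schapire and Warmuth (1996). The benefit of sorting a monotone estimate is discussed by Chernozhukov et al. (2009).

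**Lemma 3.**

1. *$0\le\Psi(c,p)\le\frac23(p-c)^2$.*
2. *If $\zeta$ lies between $c$ and $p$, then $\Psi(c,\zeta)+\Psi(\zeta,p)\le\Psi(c,p)-|\zeta-c|\,|p-\zeta|$.*
3. *If $\varphi(s)=(s-h)_+$ or $\varphi(s)=\min(s,z)$, with $h,z\ge0$, then $\Psi(\varphi(c),\varphi(p))\le\Psi(c,p)$.*
4. *Among all matchings of two lists of equal length, matching by rank minimizes the total of $\Psi$.*

*Proof.* Part 1 follows from the bounds on $\omega$. For part 2,

$$\Psi(c,p)-\Psi(c,\zeta)-\Psi(\zeta,p)=(\zeta-c)\int_\zeta^p\omega\ \ge\ |\zeta-c|\,|p-\zeta|.$$

For part 3, substitution gives

$$\Psi(\varphi(c),\varphi(p))=\int_c^p(\varphi(s)-\varphi(c))\,\omega(\varphi(s))\,\varphi'(s)\,ds.$$

Here $0\le\varphi'\le1$ and $|\varphi(s)-\varphi(c)|\le|s-c|$. Also $\omega(\varphi(s))\le\omega(s)$, because $0\le\varphi(s)\le s$.

For part 4, $\Psi(c,p)$ equals $-c\int_0^p\omega$ plus a function of $c$ alone and a function of $p$ alone. The integral increases with $p$, so the rearrangement inequality applies. ∎

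Let $p_t$ and $u_t$ be the vectors in lines 2 and 7 at date $t$. Let $I_t$ be the number of units interrupted at that date.

**Lemma 4.** *At every date,*

$$\Psi(v_t,u_t)\le\Psi(c_t,p_t)-\rho\Delta_t+5\rho^2I_t.$$

*Proof.* Drop the date. Since $c$ is sorted, Lemma 3(4) gives $\Psi(c,q)\le\Psi(c,p)$.

By (5), raising the stock from $j-1$ to $j$ changes $r+C$ by $c_j-h_j-z_{\ell+1-j}$. This is nonincreasing in $j$, so an optimal decision collects all of the positive terms and none of the negative ones. Hence $\Delta=\sum_{j\le\min(n,\ell)}\Delta^j$, where

$$\Delta^j=\begin{cases}(z_{\ell+1-j}+h_j-c_j)_+&\text{if unit $j$ is kept,}\\ (c_j-h_j-z_{\ell+1-j})_+&\text{if unit $j$ is interrupted.}\end{cases}$$

We now match the true list (1) with the algorithm's list after line 6. The cost of a matched pair is $\Psi(\text{true entry},\text{algorithm's entry})$. Put $\bar c_j=(c_j-h_j)_+$.

Match each price not used in line 4 with itself, at no cost. For $j>\min(n,\ell)$, match $\bar c_j$ with $\bar q_j$. By Lemma 3(3), this costs at most $\Psi(c_j,q_j)$.

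For $j\le\min(n,\ell)$, write $z=z_{\ell+1-j}$. We claim that the true entries $\bar c_j,z$ can be matched with the two corresponding entries of the algorithm at a cost of at most

$$\Psi(c_j,q_j)-\rho\Delta^j+5\rho^2\,\mathbb I\{j\text{ is interrupted}\}.\tag{6}$$

*Case 1: kept, with $\Delta^j=0$.* Match $\bar c_j$ with $\bar q_j$ and $z$ with $z$, and apply Lemma 3(3).

*Case 2: kept, with $\Delta^j>0$.* The point $\zeta=z+h_j$ satisfies $c_j<\zeta<q_j-\rho$ and $\zeta-c_j=\Delta^j$. Match crosswise. By Lemma 3(3) and then 3(2),

$$\Psi(\bar c_j,z)+\Psi(z,\bar q_j)\le\Psi(c_j,\zeta)+\Psi(\zeta,q_j)\le\Psi(c_j,q_j)-\rho\Delta^j.$$

In the remaining cases $j$ is interrupted, so $\bar q_j\le z+\rho$ and $\Delta^j=(\bar c_j-z)_+$. Put $\zeta=\min(1,z+2\rho)$. Match $\max(\bar c_j,z)$ with $\zeta$, and $\min(\bar c_j,z)$ with $\min(\bar q_j,z)$.

*Case 3: interrupted, with $\Delta^j\le2\rho$.* Both entries of the first pair lie in $[z,z+2\rho]$. That pair costs at most $\frac83\rho^2\le5\rho^2-\rho\Delta^j$. The second pair costs at most $\Psi(c_j,q_j)$, by two applications of Lemma 3(3).

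*Case 4: interrupted, with $\Delta^j>2\rho$.* Now $\bar q_j+\rho\le\zeta=z+2\rho<\bar c_j$. By Lemma 3(3) with $\varphi=\min(\cdot,z)$, and then 3(2),

$$\Psi(\bar c_j,\zeta)+\Psi(z,\min(\bar q_j,z))\le\Psi(\bar c_j,\zeta)+\Psi(\zeta,\bar q_j)\le\Psi(\bar c_j,\bar q_j)-\rho(\Delta^j-2\rho).$$

Since $\Psi(\bar c_j,\bar q_j)\le\Psi(c_j,q_j)$, this proves (6).

The whole matching therefore costs at most $\Psi(c,p)-\rho\Delta+5\rho^2I$. Matching by rank costs no more. By Lemma 1, the ranks $b+1,\dots,b+n$ contribute exactly $\Psi(v,u)$, and the other ranks contribute nonnegative amounts. ∎

**Lemma 5.** *Fix $c,p\in[0,1]$ and $g\in\mathbb R$. Let $u,v$ be $[0,1]$-valued random variables with any joint law such that $\mathbb Ev=c$. Then*

$$\Psi(c,p)-\mathbb E\Psi(v,u)\le12\,\mathbb E\lambda(p,u,g)+2.1\,(g-c)^2.$$

*Proof.* Write $\omega=\omega(p)$ and

$$e=p-c,\qquad\delta=p-u,\qquad\xi=g-c,\qquad\kappa=\delta+v-c.$$

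Note that $\mathbb E\kappa=\mathbb E\delta$. For $\alpha,\beta>0$, let

$$D(\alpha,\beta)=\alpha\ln\frac\alpha\beta-\alpha+\beta=\int_\alpha^\beta\frac{s-\alpha}s\,ds\ \ge\ \frac{(\alpha-\beta)^2}{2\max(\alpha,\beta)}.$$

For $y\in[0,1]$, put $y^\pm=2\pm y\in[1,3]$. Then $p^++p^-=4$ and $1/p^++1/p^-=\omega$. Moreover,

$$\Psi(c,p)=D(c^+,p^+)+D(c^-,p^-),$$

because both sides vanish at $p=c$ and have the same derivative in $p$. For either sign, direct expansion gives

$$D(v^\pm,u^\pm)=D(c^\pm,p^\pm)\pm(v-c)\ln\frac{c^\pm}{p^\pm}-\frac{e\delta}{p^\pm}+D\Big(v^\pm,\frac{u^\pm c^\pm}{p^\pm}\Big).\tag{7}$$

We have $v^\pm p^\pm-u^\pm c^\pm=\pm p^\pm\kappa-e\delta$, and both products on the left are at most 9. So the last terms of (7) sum to at least

$$\frac{(p^+\kappa-e\delta)^2}{18p^+}+\frac{(p^-\kappa+e\delta)^2}{18p^-}=\frac29\kappa^2+\frac{\omega e^2\delta^2}{18}.$$

Add the two versions of (7) and take expectations. The logarithmic terms vanish because $\mathbb Ev=c$, leaving

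$$\Psi(c,p)-\mathbb E\Psi(v,u)\le\mathbb E\Big[\omega e\delta-\frac29\kappa^2-\frac{\omega e^2\delta^2}{18}\Big].\tag{8}$$

By (2), $12\lambda=\omega\delta(e-\xi)-\omega^2\delta^2(e-\xi)^2/48$. Therefore

$$\mathbb E[\omega e\delta]=\mathbb E\Big[12\lambda+\omega\xi\kappa+\frac{\omega^2\delta^2(e-\xi)^2}{48}\Big].$$

Using $\omega\le\frac43$ and $|\delta|\le1$,

$$\omega\xi\kappa\le\frac29\kappa^2+2\xi^2,\qquad\frac{\omega^2\delta^2(e-\xi)^2}{48}\le\frac{\omega e^2\delta^2}{18}+\frac2{27}\xi^2.$$

Substituting into (8) proves the lemma, since $2+\frac2{27}<2.1$. ∎

**Proof of Theorem 1.** Fix $g_1,\dots,g_n\in\mathcal G$ with finite error in Definition 1. Sum Lemma 4 over one episode. We have $\Psi(c_T,p_T)=0$ and $\Psi(v_1,u_1)\ge0$. Every interrupted unit is sold, so $\sum_tI_t\le\sum_tb_t$. Thus

$$\rho\sum_t\Delta_t\le5\rho^2\sum_tb_t+\sum_{t<T}\big[\Psi(c_t,p_t)-\Psi(v_{t+1},u_{t+1})\big].$$

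Condition on the earlier episodes and on $\mathcal F_t$. Then $c_t$, $p_t$ and $g_j(s_t)$ are fixed, and $v_{t+1}$ has mean $c_t$. Applying Lemma 5 to each coordinate gives

$$\rho\,\mathbb E\sum_t\Delta_t\le5\rho^2N+\mathbb E\sum_{t<T}\sum_{j\le n}\Big[12\lambda\big(p_{t,j},u_{t+1,j},g_j(s_t)\big)+2.1\big(g_j(s_t)-c_{t,j}\big)^2\Big].$$

Now sum over the $K$ episodes. The terms with a given level and parity are exactly the rounds of one learner, so all the $\lambda$ terms total at most $2nR$. Dividing by $\rho K$ and taking the infimum over $g_1,\dots,g_n$ gives (3).

The minimum of the right side of (3) is $\sqrt{N(42\,\mathcal E^2+480\,nR/K)}$, which implies (4). Each date requires at most $n$ predictions, $n$ updates and two sorts of $O(n)$ numbers. ∎

### C Proof of Theorem 2

The optimal value is at most $N$. Selling everything at once has nonnegative reward, and hence loss at most $N$. If $NK<9n\ln J$, that policy already meets the bound and we use it. Otherwise set

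$$\alpha=\tfrac12\sqrt{n\ln J/(NK)}\le\tfrac16,\qquad\beta=\frac{\alpha}{2n}.$$

**The procedure.** Number the dates of all episodes consecutively. All stocks are zero between episodes. Let $x_t^i$ and $r_t^i$ be the stock and reward of copy $i$, so that $|r_t^i|\le2n$. Put

$$\pi_t(i)\propto\exp\Big(\beta\sum_{s<t}r_s^i\Big).$$

The agent maintains an index $i_t\sim\pi_t$, coupled so that it changes with probability $\mathrm{TV}(\pi_t,\pi_{t+1})$. It keeps $x_t=\min(x_t^{i_t},\,x_{t-1}+b_t)$ units.

**The cost of switching.** Define the shortfalls before and after the decision,

$$B_t=(x_{t-1}^{i_t}-x_{t-1})_+,\qquad B_t'=x_t^{i_t}-x_t.$$

Then $0\le B_t'\le B_t$. The agent sells at most $B_t-B_t'$ fewer units than the copy and pays no more in holding costs. Its reward is thus at least $r_t^{i_t}-(B_t-B_t')$.

We have $B_1=0$. Without a switch $B_{t+1}=B_t'$, and after a switch $B_{t+1}\le n$. So each switch costs at most $n$.

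Let $m_t=\sum_i\pi_t(i)|r_t^i|$ and $M=\mathbb E\sum_tm_t$. Since

$$\mathrm{TV}(\pi_t,\pi_{t+1})\le\sum_i\pi_t(i)\,|e^{\beta r_t^i}-1|\le2\beta m_t,$$

the expected number $S$ of switches satisfies $nS\le\alpha M$.

**Comparison with the best copy.** Let $G=\mathbb E\sum_tr_t^{i_t}$ and $G^*=\max_i\mathbb E\sum_tr_t^i$. The copy with margin 1 never keeps a unit, so $G^*\ge0$. From $e^y\le1+y+y^2$ for $|y|\le1$,

$$\ln\sum_i\pi_t(i)e^{\beta r_t^i}\le\beta\sum_i\pi_t(i)r_t^i+\beta\alpha m_t.$$

The left sides sum to at least $\beta\sum_tr_t^i-\ln J$ for every $i$. Hence

$$G\ge G^*-\frac{2n\ln J}\alpha-\alpha M.\tag{9}$$

The followed copies together sell at most $NK+nS$ units in expectation. The absolute value of a reward is at most twice the revenue minus the reward. So $M\le2(NK+\alpha M)-G$. With (9), $G^*\ge0$ and $\alpha\le\frac16$, this gives $M\le4NK+4n\ln J/\alpha$.

The agent's expected total reward is therefore at least

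$$G-\alpha M\ge G^*-\frac{2n\ln J}\alpha-8\alpha NK-8n\ln J\ge G^*-11\sqrt{NKn\ln J}.$$

**The best copy.** The minimizer $\rho^*$ of (3) is at least $1/(NK)$, because $R\ge1$. If $\rho^*\le1$, some copy has a margin within a factor $\sqrt2$ of $\rho^*$. This multiplies the minimum of (3) by at most $3/(2\sqrt2)$, giving a loss of at most $7\sqrt N\mathcal E+24\sqrt{NnR/K}$. If $\rho^*>1$, this expression exceeds $N$, so the copy with margin 1 meets it. ∎

### D Proof of Theorem 3

Fix an integer $Q\ge1$, a bias $\mu\in(0,\frac14]$ and signs $\sigma\in\{\pm1\}^Q$. An episode consists of $m=N/n$ independent pairs of dates.

- At the odd date, $n$ units arrive and a uniform type $\theta\in\{1,\dots,Q\}$ is shown. All prices are $\frac12$, and holding is free.
- At the even date, nothing arrives and all holding costs are 1. All prices equal a single Bernoulli variable with mean $\frac12+\sigma_\theta\mu$.

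By Lemma 1, every coordinate of $v_t$ equals $\frac12$ at odd dates and equals the Bernoulli variable at even dates. Hence $c_{t,j}=\frac12+\sigma_\theta\mu$ at odd dates, and $c_{t,j}=\frac12$ at even dates before $T$. Keeping $y$ units at an odd date has gap $\mu(n-y)$ if $\sigma_\theta=1$, and gap $\mu y$ otherwise.

Suppose that $32\,mK\mu^2\le Q$, and draw $\sigma$ uniformly. Fix an odd date of any episode. Condition on its type $\theta$ and on all signs other than $\sigma_\theta$.

The past contains at most $mK/Q$ observations of this type in expectation. Between the two values of $\sigma_\theta$, each contributes relative entropy

$$2\mu\ln\frac{1+2\mu}{1-2\mu}\le16\mu^2.$$

The total is at most $\frac12$. By Pinsker's inequality, the two laws of the past are within total variation $\frac12$. The expected gap at this date is therefore

$$\frac\mu2\big(\mathbb E_+[n-y]+\mathbb E_-[y]\big)\ge\frac{\mu n}4.$$

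All other gaps are nonnegative, so for some $\sigma$ the loss is at least $N\mu/4$.

(a) Take $\mu=E/\sqrt N$, any $Q\ge32\,mK\mu^2$, and the constant feature. The choice $g_j\equiv\frac12$ shows that $\mathcal E^2\le mn\mu^2=E^2$. The loss is at least $\sqrt NE/4$.

(b) Take $Q=d-1$. Use one indicator feature for each type at odd dates, and one more for even dates. Then $\mathcal E=0$ with $W=\sqrt d$. Set $\mu=\min\{\frac14,\sqrt{Q/(32mK)}\}$. Since $Q\ge d/2$, the loss is at least $\frac1{32}\min\{N,\sqrt{Nnd/K}\}$. ∎
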